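# Impossibility Theorems for Optimal Hypothesis Testing in Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks: "*Under which statistical models can social choices be tested optimally?*" We consider arbitrary full-support models with finitely many possible ballots and compact, disjoint hypotheses. A yes/no issue has uniformly most powerful (UMP) tests in both directions exactly when it reduces to a one-parameter exponential family in Fraser's sense. A set of issues can all have such tests exactly when the feasible answers form a product of chains. An Arrow-type theorem follows: with three or more alternatives, UMP tests of all pairwise comparisons force cyclic ground truths. We also prove that no such model has UMP non-winner tests for three alternatives, and that no neutral monotone ranking model with three or more alternatives has UMP winner tests. The impossibilities hold for all sufficiently large electorates.

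## 1 INTRODUCTION

Suppose a town asks a sample of residents to rank three sites $a,b,c$ for a library. The council wants to make announcements such as "$a$ is better than $b$", "$a$ is the best site", or "$a$ is not the best site". A false announcement should be made with probability at most $5\%$. Subject to this, a true announcement should be as likely as possible, whatever the true order of the sites. Can the council achieve this?

The council is asking for a *uniformly most powerful (UMP)* test. With two sites and the jury model of Condorcet (1785), it suffices to count votes. Xia (2020) began the study of UMP tests for more alternatives. He showed that a UMP winner test always exists under Condorcet's model on binary relations, where the ground truth may be cyclic. Under Mallows' model, where the ground truth is a ranking, he found UMP tests for restricted hypotheses and non-existence in some other cases. He asked what happens for pairwise comparisons, and for other models such as random utility models.

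Results about two particular models leave a basic possibility open: perhaps a better model of voters would make optimal tests available. We show that the obstruction lies in the logic of the questions being asked.

**Our Contributions.** We treat all models at once. Our standing assumptions are that there are finitely many possible ballots, each ballot has positive probability, and competing hypotheses are disjoint compact sets of distributions. The last assumption is automatic for an identifiable model with finitely many ground truths. Table 1 lists the results.

| Question | Models | Result |
|---|---|---|
| One issue, both directions | all | UMP tests exist iff there is a *sign statistic* (Thm. 1) |
| Several issues | all | Possible iff the feasible answers form a product of chains (Thm. 2) |
| Pairwise comparisons | all | Cyclic ground truths are unavoidable (Thm. 3) |
| Pairwise comparisons | parametrized by rankings | Impossible even at one fixed level (Thm. 4) |
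| Non-winner | all | Possible for at most two alternatives, even at one fixed level (Thm. 5) |
| Winner | neutral ranking models | The likelihood must factor through a score (Thm. 6); impossible if monotone (Thm. 7) |

*Table 1: UMP tests for large electorates. Unless a fixed level is mentioned, tests are required at all levels. The last four rows concern $m\ge3$ alternatives.*

**Significance of results.** Theorems 1 and 2 are exact characterizations. They assume no symmetry, no parametric form, and no axiom on the tests other than optimality. Arrow (1951) assumes that each pair is decided independently of the others; here a form of independence is *derived* from optimality. Theorem 3 identifies Condorcet's model, suitably generalized, as the only model on binary relations with optimal pairwise tests.

The results also address both of Xia's questions. Theorems 3 and 5 cover random utility models with unknown utilities that are bounded and separated by a margin. Theorem 7 covers the Plackett–Luce and Thurstone models with fixed utility values.

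**Proof techniques.** We do not construct least favorable distributions. Instead we take their limit on the exponential scale, which turns the rejection region into a convex body. A UMP test gives one description of this body for each point of the alternative hypothesis. Comparing descriptions shows that the model is closed under certain exponential tilts. Extreme-point arguments and the equality case of the data-processing inequality then determine how these tilts can fit together.

**Related Work and Discussions.** The closest work in social choice is Xia (2020). His negative results concern non-winner tests at some level in the two models above, and winner tests in Mallows' model with one vote and small dispersion. Young (1988) and Conitzer and Sandholm (2005) study voting rules as estimators rather than tests.

The closest work in statistics is Pfanzagl (1968). He showed that UMP one-sided tests of a simple null hypothesis, at one level and all sample sizes, force a one-parameter exponential family. Fraser (1956) gave a sufficient condition for UMP tests in the presence of nuisance parameters. The "if" part of Theorem 1 combines his argument with that of Karlin and Rubin (1956). The "only if" part is a converse for composite hypotheses, which we have not found in the literature.

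Our use of divergence balls follows Hoeffding (1965), whose tests are optimal in the weaker sense of error exponents. Lehmann (1952) and McCormack (2025) study the existence of *unbiased* tests. Hung and Fithian (2019) give valid tests for verifying a winner in exponential families.

Theorem 2 parallels the characterizations of possibility domains in judgment aggregation (Nehring and Puppe, 2007; Dokow and Holzman, 2010). Those results impose axioms on an aggregation rule and involve no statistical model.

## 2 PRELIMINARIES

Let $\mathcal A$ be a set of $m$ alternatives. Let $\mathcal L(\mathcal A)$ be the set of rankings of $\mathcal A$, and let $\mathcal B(\mathcal A)$ be the set of tournaments on $\mathcal A$.

**Statistical Models.** Let $\mathcal S$ be a finite set of ballots, $\Delta$ the simplex of distributions on $\mathcal S$, and $\Delta^\circ$ the strictly positive distributions. Interiors are taken in the affine hull of $\Delta$. A *model* is a compact set $\Theta\subseteq\Delta^\circ$, so we identify a parameter with its distribution. A *hypothesis* is a nonempty compact subset of $\Theta$. A profile consists of $n$ i.i.d. ballots.

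A *statistic* is a function $T:\mathcal S\to\mathbb R$, and $\mu[T]$ is its mean under $\mu$. The *tilt* of $p$ by $T$ is
$$p\oplus T=pe^T/p[e^T].$$
The *$T$-line* through $p$ is $\{p\oplus\kappa T:\kappa\in\mathbb R\}$. If $T$ is nonconstant, its mean increases strictly with $\kappa$. Linear dependence of statistics is always understood modulo constants. Two dependent nonconstant statistics are called *parallel*.

**Statistical Hypothesis Testing.** A test maps each profile to a probability of rejecting $H_0$. It has *level* $\alpha$ if its rejection probability is at most $\alpha$ under every $p\in H_0$. It is *UMP* for $H_0$ vs. $H_1$ if, among level-$\alpha$ tests, it maximizes the rejection probability under every $q\in H_1$.

**Definition 1.** $H_0$ vs. $H_1$ is *UMP-testable* if, for infinitely many $n$, a UMP test exists at every level $\alpha\in(0,1)$. It is *weakly UMP-testable* if, for some fixed $\alpha\in(0,1)$, a level-$\alpha$ UMP test exists for infinitely many $n$.

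Thus a problem that is not weakly UMP-testable has, at each fixed level, no UMP test for any sufficiently large $n$.

**Divergence.** Let $D$ be the Kullback–Leibler divergence, and let $B(p,r)=\{\mu\in\Delta:D(\mu\|p)\le r\}$. The *type* of a profile is its empirical distribution. There are at most $N_n=(n+1)^{|\mathcal S|}$ types. Under $p$, the probability of type $\mu$ lies between $N_n^{-1}e^{-nD(\mu\|p)}$ and $e^{-nD(\mu\|p)}$ (Cover and Thomas, 2006, Ch. 11).

**Lemma 1.** *Let $T$ be nonconstant. For $p\in\Delta^\circ$, let $h_p(r)=\max\{\mu[T]:\mu\in B(p,r)\}$.*

*(i) $h_{p\oplus\kappa T}\ge h_p$ for $\kappa\ge0$.*

*(ii) If $h_p(r)=h_{p'}(r)<\max T$ for all $r$ in a nonempty open interval, then $T$ has the same law under $p$ and $p'$.*

*Proof:* Let $I_p(s)=\sup_t\,(ts-\log p[e^{tT}])$. It is standard that $I_p(s)=\min\{D(\mu\|p):\mu[T]=s\}$, and that $I_p$ is strictly convex and real analytic on $(\min T,\max T)$.

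We have $h_p(r)\ge s$ exactly when $\sup_{t\ge0}(ts-\log p[e^{tT}])\le r$. For $t\ge0$, a positive tilt does not decrease $p[e^{tT}]$. This gives (i).

In (ii), $I_p$ and $I_{p'}$ both equal $r$ at $h_p(r)$. They therefore agree at uncountably many points, and hence everywhere. By Legendre inversion, the moment generating functions agree. $\Box$

## 3 TEST SETUP AND BASIC LEMMAS

**Definition 2 (Issues).** An *issue* is a continuous nonconstant map $\chi:\Theta\to\{0,1\}$. It is (weakly) UMP-testable if both $\chi^{-1}(0)$ vs. $\chi^{-1}(1)$ and $\chi^{-1}(1)$ vs. $\chi^{-1}(0)$ are.

The main example is a pairwise comparison: is $a\succ b$ in the ground truth? We also write $K_a$ for the set of parameters under which $a$ wins. Following Xia (2020), the *non-winner test* is $K_a$ vs. $\Theta\setminus K_a$, and the *winner test* is $\Theta\setminus K_a$ vs. $K_a$.

For disjoint hypotheses $H_0,H_1$, let $r_0=\min\{D(q\|p):q\in H_1,\,p\in H_0\}>0$. Call $r\in[0,r_0)$ *attainable* if, for some $\alpha\in(0,1)$, a UMP test of level $\alpha e^{-rn}$ exists for infinitely many $n$. Weak UMP-testability says that $0$ is attainable. UMP-testability makes every $r\in[0,r_0)$ attainable.

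**Lemma 2 (Limit region).** *For each attainable $r$ there is a compact convex set $R\subseteq\Delta$ with the following properties.*

*(i) $H_1\subseteq\operatorname{int}R$, and $B(p,r)\cap\operatorname{int}R=\emptyset$ for every $p\in H_0$.*

*(ii) For every $q\in H_1$ there is a compact set $\Gamma_q\subseteq H_0\times\mathbb R$ such that*
$$R=\{\mu\in\Delta:\ \mu[\log(p/q)]\le t\ \text{ for all }(p,t)\in\Gamma_q\},$$
*and $B(p,r)\cap R\neq\emptyset$ for every $(p,t)\in\Gamma_q$.*

Proofs omitted from the main text are in the appendix. The key point of Lemma 2 is that $R$ does not depend on $q$. We fix one such region for each attainable $r$.

Call $\mu\in\partial R\cap\Delta^\circ$ *smooth* if $R$ has a unique supporting hyperplane at $\mu$. A *normal* at $\mu$ is a nonconstant statistic whose mean is maximized over $R$ at $\mu$.

**Lemma 3 (Tilting).** *Smooth points exist, and $R$ is the intersection of $\Delta$ with its supporting half-spaces at smooth points. If $T$ is a normal at a smooth point $\mu$, then for every $q\in H_1$ there are $(p,t)\in\Gamma_q$ and $\kappa>0$ with*
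$$p=q\oplus\kappa T\qquad\text{and}\qquad\mu[\log(p/q)]=t.$$

*Proof:* A convex body is the intersection of its supporting half-spaces at the boundary points that have a unique supporting hyperplane (Rockafellar, 1970, Theorem 18.8). At such a point in $\partial\Delta$, the half-space is one of those defining $\Delta$. Also $R\ne\Delta$, by Lemma 2(i). This proves the first sentence.

Since $\Gamma_q$ is compact and $\mu\in\Delta^\circ\setminus\operatorname{int}R$, some constraint $(p,t)$ is tight at $\mu$. It defines a supporting hyperplane. By uniqueness, $\log(p/q)$ is a positive multiple of $T$ plus a constant. $\Box$

Say that $T$ *leads to* $H\subseteq\Theta$ if every $q\in\Theta\setminus H$ has a tilt $q\oplus\kappa T\in H$ with $\kappa>0$. By Lemma 3, normals at smooth points for $H$ vs. $\Theta\setminus H$ lead to $H$.

**Lemma 4 (Extreme points).** *Suppose nonconstant statistics $T_1,\dots,T_k$ lead to $G_1,\dots,G_k$, respectively. Let $u$ be a linear functional that vanishes on constants and is positive on every $T_i$. Then every maximizer of $u(\log p)$ over $\Theta$ lies in $\bigcap_iG_i$. In particular, if $G_1\cap G_2=\emptyset$, then $T_2$ is a negative multiple of $T_1$ modulo constants.*

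*Proof:* A point outside $G_i$ has a tilt in $\Theta$ at which $u(\log p)$ is larger by $\kappa u(T_i)$. This proves the first claim. For the second, if $T_2$ is not a negative multiple of $T_1$, then some $u$ is positive on both. A maximizer exists by compactness, and it lies in $G_1\cap G_2$. $\Box$

## 4 UMP TESTS FOR A SINGLE ISSUE

Fix an issue $\chi$, and let $H_e=\chi^{-1}(e)$ for $e\in\{0,1\}$.

**Lemma 5.** *If $\chi$ is weakly UMP-testable, there is a nonconstant statistic $T$ with the following properties.*

*(i) Each limit region for $H_0$ vs. $H_1$ has the form $\{\mu:\mu[T]\ge s_0(r)\}$. Each limit region for $H_1$ vs. $H_0$ has the form $\{\mu:\mu[T]\le s_1(r)\}$.*

*(ii) Put $s_e=s_e(0)$. Then $s_0<s_1$, and the mean of $T$ is at most $s_0$ on $H_0$ and at least $s_1$ on $H_1$. Every $T$-line that meets $\Theta$ contains a point of $H_0$ with mean $s_0$ and a point of $H_1$ with mean $s_1$.*

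*Proof:* Normals at smooth points for $H_0$ vs. $H_1$ lead to $H_0$. Those for $H_1$ vs. $H_0$ lead to $H_1$. By Lemma 4, every normal of the first kind is opposite to every normal of the second kind. Let $T$ be one of the second kind. Lemma 3 now gives (i).

Take $r=0$, so that $B(p,0)=\{p\}$. Lemma 2(i) gives the bounds on the means, and it gives $q[T]>s_0$ for $q\in H_1$. By Lemmas 3 and 2(ii), the $T$-line through any $q\in H_1$ contains a point of $H_0\cap R$. That point has mean $s_0$. The symmetric statement holds for lines through points of $H_0$, and (ii) follows. $\Box$

**Definition 3 (Sign statistic).** A nonconstant statistic $T$ is a *sign statistic* for $\chi$ if there are a law $\nu$ and a function $\eta:\Theta\to\mathbb R$ such that:

- (a) under $p$, the law of $T$ is $\nu_{\eta(p)}$, where $\nu_\eta(s)\propto\nu(s)e^{\eta s}$;
- (b) $\eta\le0$ on $H_0$ and $\eta\ge1$ on $H_1$;
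- (c) for every $p\in\Theta$ and $e\in\{0,1\}$, the distribution $\Pi^ep=p\oplus(e-\eta(p))T$ belongs to $\Theta$.

The value $\eta(p)$ is a continuous, strictly increasing function of $p[T]$, and tilting by $\kappa T$ adds $\kappa$ to it. The map $\Pi^e$ changes the law of $T$ to $\nu_e$ and keeps the conditional law of the ballot given $T$.

**Theorem 1 (Characterization of UMP-testable issues).** *An issue is UMP-testable if and only if it has a sign statistic. In that case UMP tests exist in both directions for every $n$ and every $\alpha$, and they compare $\sum_{k=1}^nT(V_k)$ with a threshold.*

*Proof:* The "if" part. Reject $H_0$ for large values of the sum, randomizing at the threshold so that the rejection probability under $\nu_0$ is $\alpha$. The laws $\nu_\eta$ are stochastically increasing, so the test has level $\alpha$. For each $q\in H_1$, it is the Neyman–Pearson test of the null point $\Pi^0q$ against $q$. Hence it is UMP. The other direction is symmetric.

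The "only if" part. Take $T$ from Lemma 5. Let $\ell$ be a $T$-line that meets $\Theta$, and let $p\in H_0\cap\ell$ have mean $s_0$. Fix $0<r<r_0$. Lemma 2(i) gives $h_p(r)\le s_0(r)<\max T$.

Apply Lemma 3 to a point of $H_1\cap\ell$. It gives $p'\in H_0\cap\ell$ whose ball meets the limit region, so $h_{p'}(r)\ge s_0(r)$. Since $p'[T]\le p[T]$, Lemma 1(i) gives $h_p(r)\ge h_{p'}(r)$. Therefore
$$h_p(r)=s_0(r)\qquad\text{for all }0<r<r_0.$$

The right side does not depend on $\ell$. By Lemma 1(ii), $T$ has one law $\nu$ at all points of $\Theta$ with mean $s_0$. Every point of $\Theta$ is a $T$-tilt of such a point, which proves (a). Rescale $T$ so that mean $s_1$ corresponds to $\eta=1$. Then (b) and (c) follow from Lemma 5(ii). $\Box$

**Example 1.** In Condorcet's model, $\pi_W(V)\propto\varphi^{\mathrm{KT}(V,W)}$ for $V,W\in\mathcal B(\mathcal A)$. Here $0<\varphi<1$, and $\mathrm{KT}$ counts the pairs on which $V$ and $W$ disagree. The issue "$a\succ_Wb$" has the sign statistic $T(V)=2\log(1/\varphi)\,\mathbf 1[a\succ_Vb]$. The map $\Pi^1$ sets $a\succ b$ in the ground truth and leaves all other pairs unchanged. $\blacksquare$

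## 5 UMP TESTS FOR PAIRWISE COMPARISONS

Let $(\chi_i)_{i\in I}$ be finitely many issues. Their *feasible set* is $X=\{(\chi_i(p))_{i\in I}:p\in\Theta\}$.

**Definition 4.** A set $X\subseteq\{0,1\}^I$ is a *product of chains* if, after negating some coordinates, $I$ can be partitioned into classes $I_1,\dots,I_d$ so that $X=X_1\times\dots\times X_d$, where each $X_k\subseteq\{0,1\}^{I_k}$ is totally ordered coordinatewise.

**Theorem 2 (Characterization of feasible sets).** *Let $X\subseteq\{0,1\}^I$ be nonempty with no constant coordinate. There is a model with UMP-testable issues whose feasible set is $X$ if and only if $X$ is a product of chains.*

The proof uses two lemmas. In both, $i$ and $j$ are issues whose sign statistics $T_i,T_j$ are not parallel. We write $\eta_i$ and $\Pi_i^e$ for the objects in Definition 3.

**Lemma 6.** *Let $p\neq p'$ belong to $\Theta$, with $p'=p\oplus(xT_i+yT_j)$ and $\eta_j(p')=\eta_j(p)$. Put $\delta=\eta_i(p')-\eta_i(p)$. Then $x\ne0$ and $0<\delta/x\le1$. Moreover, $\delta=x$ if and only if $y=0$.*

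*Proof:* Let $d=p'[T_i]-p[T_i]$. The mean of $T_j$ is the same under $p$ and $p'$, so
$$0<D(p\|p')+D(p'\|p)=xd.$$
Thus $x$, $d$ and $\delta$ are nonzero and have the same sign.

The same symmetrized divergence between the two laws of $T_i$ equals $\delta d$. Data processing gives $\delta d\le xd$, with equality only if the conditional laws given $T_i$ agree. In that case $p'=p\oplus\delta T_i$, so $y=0$. Conversely, $y=0$ gives $\delta=x$. $\Box$

**Lemma 7 (Optimality implies independence).** *Let $e,e'\in\{0,1\}$. If $\eta_j(p)=e$, then $\eta_j(\Pi_i^{e'}p)=e$.*

The proof alternates the two maps $\Pi_i$ and $\Pi_j$, as in iterative proportional fitting (Csiszár, 1975). It uses the fact that $\eta_i$ takes no value in $(0,1)$.

*Proof:* Use $(x,y)$ as coordinates on the plane $\{p\oplus(xT_i+yT_j)\}$. Let $L$ be the compact set of points of $\Theta$ in this plane with $\eta_j=e$. For $k\in\{0,1\}$, the map $F_k=\Pi_j^e\Pi_i^k$ sends $L$ to $L$ and adds $k-\eta_i$ to the coordinate $x$.

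*Step 1: two reference points.* Let $o_0\in L$ minimize $|\eta_i|$. If $\eta_i(o_0)\ne0$, then Lemma 6 gives $|\eta_i(F_0o_0)|<|\eta_i(o_0)|$. Hence $\eta_i(o_0)=0$. Move the origin of the coordinates to $o_0$.

The point $o_1=F_1o_0$ has $x=1$. By Lemma 6, $0<\eta_i(o_1)\le1$. Therefore $\eta_i(o_1)=1$, and the equality case gives $o_1=(1,0)$.

*Step 2: points of $L$ with $x>0$ have $y=0$.* Put $g=x-\eta_i$ on $L$. Apply Lemma 6 to $o_0$ and any other point of $L$. It shows that $g\ge0$ where $x>0$, that $g\le0$ where $x<0$, and that $g=0$ exactly where $y=0$. We must exclude $g>0$.

If $g(w)>0$, then $F_0w$ has $x=g(w)>0$, so $1\le\eta_i(F_0w)\le g(w)$. Hence $\{g>0\}=\{g\ge1\}$ is compact. Suppose it is nonempty, and let $w$ be its point with the least $x$.

We have $\eta_i(w)\ge1$. Equality would force $w=o_1$ by Lemma 6, so $\eta_i(w)>1$. Then $F_1w$ has $x=g(w)+1$, which lies in $(0,x(w))$. By the choice of $w$, we get $F_1w=(g(w)+1,0)$.

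Now consider $v=\Pi_i^1w=(g(w)+1,\,y(w))$, where $y(w)\neq0$. It satisfies $\eta_i(v)=1=\eta_i(o_1)$. Since $v=F_1w\oplus y(w)T_j$, it also satisfies $\eta_j(v)-\eta_j(o_1)=y(w)$. This is the equality case of Lemma 6 for $o_1$ and $v$, with $i$ and $j$ exchanged. Hence $x(v)=x(o_1)$, which means $g(w)=0$, a contradiction.

*Step 3: conclusion.* Negating issue $i$ replaces $(T_i,\eta_i)$ by $(-T_i,1-\eta_i)$ and exchanges $o_0$ with $o_1$. Step 2 then shows that points of $L$ with $x<1$ have $y=0$. So $y=0$ on all of $L$. In particular, $p$ lies on the $T_i$-line through $o_0$ and $o_1$, and $\Pi_i^{e'}p=o_{e'}\in L$. $\Box$

*Proof of Theorem 2:* The "only if" part. Choose sign statistics by Theorem 1, and group the issues with parallel statistics into classes. After negating some issues, all issues in a class $I_k$ are nondecreasing functions of the mean of one statistic. Hence the projection $X_k$ of $X$ to $I_k$ is a chain with at least two elements.

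We claim that each $\xi\in X_k$ is forced by a single equation $\eta_i=e$, with $i\in I_k$ and $e\in\{0,1\}$. Suppose $\xi$ has a predecessor in $X_k$. Choose $i$ that equals $1$ in $\xi$ and $0$ in the predecessor. Points with $\eta_i=1$ have the least mean among points with $\chi_i=1$, so their answers on $I_k$ are $\xi$. If $\xi$ is the least element, use its successor and $\eta_i=0$ in the same way.

Given $\xi_k\in X_k$ for every $k$, start from any $p\in\Theta$ and apply the corresponding maps $\Pi_i^e$ one after another. By Lemma 7, each map preserves the equations already obtained. Thus $(\xi_1,\dots,\xi_d)\in X$.

The "if" part. Let a ballot consist of $d$ independent bits. Let the success probability of bit $k$ lie in $(0,1)$ and increase strictly along $X_k$. A suitable multiple of that bit is a sign statistic for each issue in $I_k$. $\Box$

Now let $I$ be the set of pairs of alternatives, each with a fixed orientation, so that $\{0,1\}^I=\mathcal B(\mathcal A)$.

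**Theorem 3 (An Arrow-type theorem).** *Let $m\ge3$.*

*(i) Suppose every ranking is a feasible ground truth and all pairwise comparisons are UMP-testable. Then every tournament is a feasible ground truth. In particular, no model whose feasible set is $\mathcal L(\mathcal A)$ has UMP-testable comparisons for all pairs.*

*(ii) Suppose $\Theta=\{\pi_W:W\in\mathcal B(\mathcal A)\}$, with the $\pi_W$ distinct. All pairwise comparisons are UMP-testable if and only if there are a distribution $\pi$ and statistics $T_i$ such that*
$$\pi_W=\pi\oplus\sum\nolimits_{i\in I}W_iT_i,$$
*and the law of $T_i$ under $\pi_W$ depends only on $W_i$.*

*Proof:* (i) On rankings, any two different comparisons take all four combinations of values. They therefore cannot belong to one chain. So all classes in Theorem 2 are singletons, and $X=\{0,1\}^I$.

(ii) Suppose all comparisons are UMP-testable. As in (i), no two sign statistics are parallel. Applying all the maps $\Pi_i^0$ gives a point $\pi$ at which every $\eta_i$ is $0$. By Lemma 7, the point $\pi\oplus\sum_iW_iT_i$ belongs to $\Theta$ and has $\eta_i=W_i$ for all $i$. Hence it equals $\pi_W$, and Definition 3(a) gives the claim about laws.

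Conversely, in such a model $T_i$ is a sign statistic with $\eta_i=W_i$. $\Box$

Part (i) allows arbitrary nuisance parameters. When the ranking is the whole parameter, the impossibility already holds at one fixed level.

**Theorem 4 (Impossibility at a fixed level).** *Let $m\ge3$ and $\Theta=\{\pi_W:W\in\mathcal L(\mathcal A)\}$, with the $\pi_W$ distinct. Then some pairwise comparison is not weakly UMP-testable.*

**Example 2.** In a random utility model, a voter sorts the alternatives by utility plus i.i.d. noise. Assume the noise has a positive density. Let the utility vector range over a permutation-invariant compact set on which all utilities are distinct. A voter prefers $a$ to $b$ with probability above $1/2$ exactly when $a$ has the higher utility, so the comparisons are issues. By Theorem 3 and symmetry, none of them is UMP-testable when $m\ge3$. $\blacksquare$

## 6 UMP NON-WINNER AND WINNER TESTS

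**Non-Winner Tests.** Here we need only one level and no symmetry.

**Theorem 5 (At most two non-winner tests).** *Let $K_a,K_b,K_c$ be pairwise disjoint hypotheses whose complements in $\Theta$ are compact. At least one of their three non-winner testing problems is not weakly UMP-testable.*

*Proof:* Otherwise Lemma 3 gives nonconstant statistics $T_a,T_b,T_c$ that lead to $K_a,K_b,K_c$. By Lemma 4, each is a negative multiple of each of the other two, modulo constants. This is impossible. $\Box$

The alternatives that survive their non-winner tests form a confidence set for the winner. This set is uniformly most accurate exactly when all the tests are UMP. Thus, with three possible winners, no model has a uniformly most accurate confidence set for the winner at any fixed confidence level, once $n$ is large.

**Winner Tests.** Winner tests can be UMP for all alternatives, as Xia (2020) showed for Condorcet's model. We now study what this requires when the ground truth is a ranking.

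**Definition 5.** A *neutral ranking model* is a model $\{\pi_W:W\in\mathcal L(\mathcal A)\}$ together with an action of the permutations of $\mathcal A$ on $\mathcal S$, such that $\pi_{\sigma W}(\sigma V)=\pi_W(V)$. Rankings with different top alternatives must have different distributions.

The model is *monotone* if ballots are rankings, permutations act by relabeling, and the following holds. Whenever $b\succ_Wc$ and $b$ is immediately above $c$ in $V$, swapping $b$ and $c$ strictly decreases $\pi_W(V)$.

Monotonicity is the strict form of the strong unimodality of Critchlow, Fligner and Verducci (1991). Mallows' model is monotone. So is a random utility model that assigns fixed distinct utilities according to $W$ and has a positive, strictly log-concave noise density $f$. Indeed, $f(x-u)f(x'-u')>f(x-u')f(x'-u)$ for $x>x'$ and $u>u'$. This includes the Plackett–Luce and Thurstone models.

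**Theorem 6 (Factorization).** *Let $m\ge3$. Suppose the winner testing problem of a neutral ranking model is UMP-testable. Then there are statistics $\psi_a$ with $\psi_{\sigma a}(\sigma V)=\psi_a(V)$, and one set $Z$ of statistics, such that*
$$\{\log p:p\in K_a\}=\psi_a+Z\qquad\text{for every }a\in\mathcal A.$$
*Moreover, $\psi_b-\psi_a$ has the same law under all $p\in K_a$.*

When ballots are rankings, $\psi_a(V)$ depends only on the position of $a$ in $V$. So optimality produces a positional scoring rule.

The proof uses the Chernoff information $C(p,q)=\min_\mu\max\{D(\mu\|p),D(\mu\|q)\}$. Call a pair $(p,q)$ *closest* if it minimizes $C(p,q)$ among pairs with different winners.

**Lemma 8.** *Under the assumptions of Theorem 6, let $(p,q)$ be closest, with $q\in K_a$ and $T=\log(p/q)$. For every $q'\in K_a$, we have $q'e^T\in\Theta$, the pair $(q'e^T,q')$ is closest, and $T$ has the same law under $q'$ and $q$.*

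*Proof of Theorem 6:* Let $\psi_a$ be the average of $\log p$ over $p\in K_a$. For $v\in\mathbb R^{\mathcal A}$ put $\Psi(v)=\sum_av_a\psi_a$. Let $U$ be the image under $\Psi$ of the vectors with sum zero. We use the standard inner product on $\mathbb R^{\mathcal S}$. By neutrality, all the vectors $\log p$ have the same norm.

Let $T$ be the log-ratio of a closest pair. Let $X_T$ be the set of $q\in\Theta$ such that $(qe^T,q)$ is a closest pair. By Lemma 8, there are sets $A^-,A^+\subseteq\mathcal A$ with
$$X_T=\bigcup\nolimits_{a\in A^-}K_a,\qquad e^TX_T=X_{-T}=\bigcup\nolimits_{b\in A^+}K_b.$$
Equality of norms gives $\langle\log q,T\rangle=-\|T\|^2/2$ on $X_T$, and the opposite value on $X_{-T}$. Thus $A^-$ and $A^+$ are disjoint. They have equal size because all the sets $K_a$ do. Averaging gives
$$|A^-|\,T=\Psi(v),\qquad v=\mathbf 1_{A^+}-\mathbf 1_{A^-}.$$
In particular, $T\in U$.

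Fix $a\in A^-$. For every permutation $\sigma$ that fixes $a$, neutrality shows that $\langle\log q,\Psi(\sigma v)\rangle$ is constant on $K_a$. The entries of $v$ outside $a$ are $m-1\ge2$ integers with sum $1$, so they are not all equal. Hence the span of the vectors $\sigma v$ contains $\mathbf 1_b-\mathbf 1_c$ for all $b,c\neq a$. Since $v_a\ne0$, it contains every vector with sum zero. Therefore
$$\log q-\psi_a\perp U\qquad\text{for all }q\in K_a.$$
By neutrality this holds for every $a$.

For a closest pair in $K_b\times K_a$, the difference $T-(\psi_b-\psi_a)$ now lies in both $U$ and $U^\perp$. So $T=\psi_b-\psi_a$. By neutrality, every product $K_b\times K_a$ with $b\ne a$ contains a closest pair. In particular, the $\psi_a$ are distinct.

Lemma 8 now shows that adding $\psi_b-\psi_a$ maps $\log K_a$ into $\log K_b$. Thus $Z=\log K_a-\psi_a$ does not depend on $a$. The statement about laws is the last part of Lemma 8. $\Box$

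**Theorem 7 (No UMP winner tests).** *Let $m\ge3$. In every monotone neutral ranking model, for every sufficiently large $n$, there is a level at which no UMP winner test exists.*

*Proof:* Suppose not, and apply Theorem 6. The distributions $\pi_W$ are distinct, because $W$ is the unique mode of $\pi_W$.

*Case $m\ge4$.* Fix $z\in Z$. For each $a$, let $W_a$ be the ranking with $\log\pi_{W_a}=\psi_a+z$. Given $b,c$, take a ballot $V$ with $b$ immediately above $c$, and let $V'$ be obtained by swapping them. For $a\notin\{b,c\}$ we have $\psi_a(V)=\psi_a(V')$. So $b\succ_{W_a}c$ exactly when $z(V)>z(V')$.

Thus there is one tournament that agrees with each $W_a$ outside $a$. Every triple omits some $a$, so this tournament is transitive. Let $a$ be its top alternative, take $b\ne a$, and choose $\sigma$ with $\sigma W_a=W_b$. Then $\sigma a=b$ and $\sigma$ fixes $z$. Hence $\sigma W_d=W_{\sigma d}$ for all $d$. So $\sigma$ preserves the tournament but moves its top, a contradiction.

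*Case $m=3$.* The permutations act on the two-element set $Z$, so each $z\in Z$ is invariant under even permutations. Write $\log\pi_{abc}=\psi_a+z$. Then $z$ has one value $z^+$ on $abc,bca,cab$ and one value $z^-$ on the other ballots. Let $\beta_k$ be the value of $\psi_a$ when $a$ is in position $k$.

Apply monotonicity to the ballot pairs $(abc,acb)$, $(acb,cab)$ and $(bac,bca)$. This gives
$$z^+>z^-,\qquad\beta_1+z^->\beta_2+z^+,\qquad\beta_2+z^->\beta_3+z^+.$$
So $\beta_1>\beta_2>\beta_3$, and $\psi_b-\psi_a$ attains its maximum only at the ballot $bca$. This ballot has probability $e^{\beta_3+z^+}$ under $\pi_{abc}$ and $e^{\beta_3+z^-}$ under $\pi_{acb}$. These probabilities differ, which contradicts the last statement of Theorem 6. $\Box$

## 7 DISCUSSION: BEYOND THE ASSUMPTIONS

The following examples show that monotonicity, separation and full support cannot simply be dropped.

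**Without monotonicity.** Fix $\gamma,\delta>1$, and let
$$\pi_W(V)\propto\gamma^{\mathbf 1[V\text{ and }W\text{ have the same top}]}\ \delta^{\mathbf 1[V\text{ is a cyclic shift of }W]}.$$
Let $N_b$ count the first places of $b$, and declare $a$ the winner when $\sum_{b\ne a}\gamma^{N_b-N_a}$ is small. For any $W$ with top $a$, this is the likelihood ratio test of the uniform mixture of the other cyclic shifts of $W$ against $W$.

Each alternative tops exactly one shift, so the law of the first-place counts depends only on the winner. By symmetry, the test has the same rejection probability at every null point. It is therefore UMP for all $n$ and $\alpha$. So the factorization in Theorem 6 does occur, for every $m$.

**Without separation.** Let each voter veto one of three alternatives. Suppose the winner is vetoed with probability exactly $1/4$, and each loser with a larger probability. These hypotheses have touching closures. If $a$ is a loser, tilting its veto probability down to $1/4$ gives a point at which $a$ wins. Hence the binomial non-winner test is UMP for all three alternatives.

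**Without full support.** Let a ballot be uniform on $\{1,\dots,\theta\}$, where $\theta\in\{1,2,3\}$. Each value $\theta_0$ has a classical UMP test against the other two. It rejects when the sample maximum exceeds $\theta_0$, and it spends the level on the smallest values of the maximum.

## 8 FUTURE WORK

Theorem 6 gives a necessary condition, and we do not claim that it is sufficient. What is the exact condition? Theorem 7 uses exponentially small levels and assumes that the ranking is the whole parameter. Does it hold at a fixed level, or with unknown utilities? Our proofs also give no explicit threshold for $n$. How large must the electorate be, and how much power must the best test give up?

## 9 Appendix: Proofs

### Proof of Lemma 2

Let $f_n$ be UMP at level $\alpha_n=\alpha e^{-rn}$, for $n$ in an infinite set. Fix $q\in H_1$.

**Step 1: multipliers.** The test $f_n$ maximizes $E_qf$ subject to the convex constraint $\max_{p\in H_0}E_pf\le\alpha_n$. The zero test is strictly feasible. The subdifferential of the maximum is the convex hull of the active product distributions $p^n$.

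The Karush–Kuhn–Tucker conditions therefore give finitely many $p_{n,k}\in H_0$ and $\lambda_{n,k}>0$ such that $E_{p_{n,k}}f_n=\alpha_n$ and
$$f_n=1\ \text{ where }\sum\nolimits_k\lambda_{n,k}p_{n,k}^n<q^n,\qquad f_n=0\ \text{ where }\sum\nolimits_k\lambda_{n,k}p_{n,k}^n>q^n.$$
The sum is nonempty because $f_n\not\equiv1$. Its terms are functions of the type, so by Carathéodory's theorem at most $N_n$ terms are needed.

Put $t_{n,k}=-\frac1n\log\lambda_{n,k}$, $\epsilon_n=\frac1n\log N_n$, and
$$g_n(\mu)=\max_k\big(\mu[\log(p_{n,k}/q)]-t_{n,k}\big).$$
At a profile of type $\mu$, the ratio $\sum_k\lambda_{n,k}p_{n,k}^n/q^n$ lies between $e^{ng_n(\mu)}$ and $N_ne^{ng_n(\mu)}$. Hence
$$f_n>0\ \Rightarrow\ g_n(\mu)\le0,\qquad\qquad f_n<1\ \Rightarrow\ g_n(\mu)\ge-\epsilon_n.\tag{1}$$

**Step 2: the limit.** Let $M$ bound $|\log(p/q)|$ over all $p\in H_0$ and all ballots. Since $f_n\not\equiv0$, every $t_{n,k}$ is at least $-M$. Since $f_n\not\equiv1$, some $t_{n,k}$ is at most $M+\epsilon_n$. For large $n$, terms with $t_{n,k}>3M+1$ never attain the maximum in $g_n$, and we discard them.

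Along a subsequence, the sets of remaining pairs converge in Hausdorff distance to a nonempty compact set $\Gamma_q\subseteq H_0\times[-M,3M+1]$. Then $g_n$ converges uniformly to the continuous convex function
$$g(\mu)=\max_{(p,t)\in\Gamma_q}\big(\mu[\log(p/q)]-t\big).$$
Define $R=\{\mu\in\Delta:g(\mu)\le0\}$.

**Step 3: balls of active null points meet $R$.** Let $(p,t)\in\Gamma_q$ be a limit of pairs $(p_n,t_n)$. Since $E_{p_n}f_n=\alpha_n$, some type $\mu_n$ has $p_n$-probability at least $\alpha_n/N_n$ and contains a profile with $f_n>0$. Thus $D(\mu_n\|p_n)\le r+o(1)$ and $g_n(\mu_n)\le0$. Any limit point $\mu$ lies in $B(p,r)\cap R$.

Consequently,
$$t\ge\mu[\log(p/q)]=D(\mu\|q)-D(\mu\|p)\ge-r>-D(q\|p)=q[\log(p/q)].$$
So $g(q)<0$. By convexity, $R$ is the closure of $\{g<0\}$, and $\operatorname{int}R=\{g<0\}\cap\Delta^\circ$.

**Step 4: no ball meets the interior.** Suppose $p\in H_0$, $\mu\in B(p,r)$ and $g(\mu)<0$. By (1), for large $n$ in the subsequence, $f_n=1$ on all types in a fixed neighborhood of $\mu$.

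If $r=0$, then $\mu=p$ and $E_pf_n\to1$. If $r>0$, moving $\mu$ toward $p$ gives a point of the neighborhood with divergence less than $r$. Then $E_pf_n\ge e^{-(r-\delta)n}$ for some $\delta>0$ and all large $n$. Both cases violate the level.

**Step 5: independence of $q$.** For another $q'\in H_1$, repeat the construction along a further subsequence to obtain $g'$ and $R'$. If $g(\mu)<0$, then eventually $f_n=1$ on types converging to $\mu$. So $g'(\mu)\le0$, by (1) for $q'$. Taking closures gives $R\subseteq R'$. The reverse inclusion follows in the same way. $\Box$

### Proof of Theorem 4

Suppose all comparisons are weakly UMP-testable, and take statistics $T_i$ from Lemma 5. Then $T_i$ leads to $\{\chi_i=1\}$ and $-T_i$ leads to $\{\chi_i=0\}$. All linear functionals below vanish on constants.

View the pairs as edges of a complete graph. We first show that the statistics on a forest are linearly independent. Suppose $\sum_i\kappa_iT_i$ is constant, where $i$ ranges over a nonempty forest and all $\kappa_i\ne0$. Every orientation of a forest extends to a ranking. So there is $p\in\Theta$ with $\chi_i(p)=1$ exactly when $\kappa_i>0$, and there is $p'\in\Theta$ with the opposite answers. Then $\sum_i\kappa_i(p[T_i]-p'[T_i])>0$, a contradiction.

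Now orient a triangle cyclically. The statistics $T_{ab},T_{bc},T_{ca}$ are dependent, since otherwise Lemma 4 would give a cyclic ground truth. By the previous paragraph, they span a two-dimensional space $E$, their linear relation has three nonzero coefficients, and no other $T_i$ lies in $E$.

Choose a functional $u$ that vanishes on $E$ and on none of the other $T_i$. Let $F$ be the set of maximizers of $u(\log p)$ over $\Theta$. By Lemma 4, all comparisons outside the triangle are constant on $F$. So a point of $F$ is determined by its order on $\{a,b,c\}$, and $|F|\le6$.

If a tilt of a point of $F$ by an element of $E$ belongs to $\Theta$, then it belongs to $F$. Thus Lemma 4 applies within $F$. Let $u'$ be a functional that is nonzero on the three statistics. Its signs on them determine the three answers at any maximizer of $u'(\log p)$ over $F$, so this maximizer is unique.

Three pairwise nonparallel vectors in a plane give six sign patterns. Hence $F$ has exactly six points, and each is the unique maximizer of some functional. In particular, no three of them lie on one $T_i$-line.

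By Lemma 5(ii), for each pair $i$ of the triangle, every point of $F$ must then be one of the two distinguished points on its $T_i$-line. So on $F$, the mean $p[T_i]$ depends only on $\chi_i(p)$. The points of $F$ with orders $abc$ and $bac$ differ in the mean of $T_{ab}$ but agree in the means of $T_{bc}$ and $T_{ca}$. This contradicts the linear relation. $\Box$

### Proof of Lemma 8

We use the following standard facts (Cover and Thomas, 2006, §11.9). For $p\neq q$, the minimum defining $C(p,q)$ is attained at a unique point $\mu_{pq}=q\oplus\lambda\log(p/q)$, with $0<\lambda<1$. Both divergences equal $C(p,q)$ at this point, and $0<C(p,q)<D(q\|p)$.

Let $C$ be the Chernoff information of a closest pair. By neutrality, the winner testing problem of every alternative is UMP-testable. Since $C<r_0$, the problem for $a$ has a limit region $R_r$ for every $r$ near $C$.

For any $p_1,p_2$ with different winners, we claim that
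$$\mu\in B(p_1,C)\ \Rightarrow\ \mu[\log(p_1/p_2)]\ge0,\tag{2}$$
with equality only if the pair is closest and $\mu=\mu_{p_1p_2}$. Indeed, if $D(\mu\|p_2)<C$, moving $\mu$ slightly toward $p_1$ would make both divergences less than $C$. So $D(\mu\|p_2)\ge C\ge D(\mu\|p_1)$, which gives the claim.

**Step 1: a closest pair determines a face.** For $\tilde p\notin K_a$, let
$$\tau_{\tilde p}(r)=\min\{\mu[\log(\tilde p/q)]:\mu\in B(\tilde p,r)\}.$$
This is continuous in $r>0$. By Lemma 2(ii), every constraint $(\tilde p,t)\in\Gamma_q$ for $R_r$ has $t\ge\tau_{\tilde p}(r)$.

For $r$ near $C$, let $\mu_r$ attain $\tau_p(r)$. It lies on the $T$-line between $p$ and $q$, it depends continuously on $r$, and $\mu_C=\mu_{pq}$.

For $\tilde p\ne p$ we have
$$\mu_C[\log(\tilde p/q)]<0\le\tau_{\tilde p}(C).\tag{3}$$
Both inequalities follow from (2) in weak form, the first because $\mu_C\in B(q,C)$. Equality in the first would give $\mu_{\tilde pq}=\mu_{pq}$, and hence $\log(\tilde p/q)=\kappa T+d$ with $\kappa>0$. Taking means under $\mu_C$ gives $d=0$. The strictly convex function $\kappa\mapsto q[e^{\kappa T}]$ equals $1$ only at $0$ and $1$. So $\tilde p=p$, which was excluded. This proves (3).

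Since $\Theta$ is finite, (3) shows that for $r$ near $C$, all constraints with $\tilde p\neq p$ are strict at $\mu_r$. The constraints with $\tilde p=p$ hold at $\mu_r$. One of them is tight, because $\mu_r\in B(p,r)$ is not interior to $R_r$. Thus $\mu_r$ is a smooth point with normal $T$, and
$$\max_{\mu\in R_r}\mu[T]=\min_{\mu\in B(p,r)}\mu[T]\qquad\text{for all }r\text{ near }C.\tag{4}$$

**Step 2: transfer to $q'$.** Apply Lemma 3 to $R_C$, the smooth point $\mu_C$, and $q'$. It gives $(p',t')\in\Gamma_{q'}$ with $\log(p'/q')=\kappa T+d$ and $\kappa>0$. The constraint is tight at $\mu_C$, and $\mu_C[T]=0$, so $t'=d$.

By neutrality, $\sum_{V}\log\tilde p(V)$ is the same for all $\tilde p\in\Theta$. So both log-ratios sum to zero over $\mathcal S$, and therefore $t'=d=0$. The ball $B(p',C)$ meets $R_C$, so it contains a point with $\mu[\log(p'/q')]\le0$. By (2), the pair $(p',q')$ is closest.

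**Step 3: the tilts are equal.** Equation (4) now holds for $p'$ as well as for $p$. Its value exceeds $\min T$, because $\mu_r\in\Delta^\circ$. By Lemma 1(ii) applied to $-T$, the statistic $T$ has the same law under $p$ and $p'$. Hence
$$p[e^{-\kappa T}]=p'[e^{-\kappa T}]=1=p[e^{-T}].$$
Strict convexity gives $\kappa=1$, so $p'=q'e^T$. Finally, $q=pe^{-T}$ and $q'=p'e^{-T}$, so $T$ also has the same law under $q$ and $q'$. $\Box$
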